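# DUAL SPACES, COMPACT CONVEX HULLS AND THE SOLVABILITY OF COERCIVE GENERALIZED VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kien, Wong and Yao solved coercive generalized vector variational inequalities with discontinuous operators in dual Banach spaces. They also stated a version for all locally convex spaces, with a weakly compact coercivity set. We ask what these statements require of the space.

Let $X$ be a normed space and $N\subset X^*$ a norming subspace. The first statement holds for the topology $\sigma(X,N)$ if and only if $X=N^*$. The same construction shows that a convex subset of a locally convex space is weakly compact exactly when every skew-symmetric bifunction on it, convex and lower semicontinuous in the second variable, has an equilibrium.

The second statement is false in general. By means of a new KKM theorem, we prove it whenever separable weakly compact sets have weakly compact closed convex hulls. This condition is also necessary if separable weakly compact sets are metrizable. For a metrizable space it amounts to completeness.

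## 1. Introduction

All vector spaces below are real, and all vector topologies are Hausdorff. Fix a locally convex space $Z$ and a closed convex cone $C\neq Z$ with nonempty interior. We write $v<0$ when $-v\in\operatorname{int}C$, and $v\not<0$ otherwise. The nonzero continuous linear functionals that are nonnegative on $C$ form the set $C_+^*$.

Take nonempty convex sets $K$ in a topological vector space $X$ and $D$ in a locally convex space $Y$. For $T:K\to2^D$ and $f:K\times D\times K\to Z$, the generalized vector variational inequality reads:

(V) Find $\hat x\in K$ and $\hat y\in T(\hat x)$ with $f(\hat x,\hat y,z)\not<0$ for all $z\in K$.

It includes the equilibrium problem for a real function $g$ on $K\times K$:

(EP) Find $\hat x\in K$ with $g(\hat x,z)\ge0$ for all $z\in K$.

Kien, Wong and Yao (2008) replace continuity of $T$ by closedness of the sets

$$F(z)=\Big\{x\in K:\sup_{y\in T(x)}\langle u^*,f(x,y,z)\rangle\ge0\Big\}$$

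for one $u^*\in C_+^*$. We call (V) *$\tau$-admissible* if it satisfies their standing assumptions with the sets $F(z)$ closed in the topology $\tau$ (Definition 2.1). We call $K_0\subset K$ a *test set* if for each $x\in K\setminus K_0$ there is $z\in K_0$ with $f(x,y,z)<0$ for all $y\in T(x)$. Their Theorems 3.1 and 3.5 are the following statements.

(A) In a dual Banach space, every weak\*-admissible problem with a bounded test set has a solution.

(B) In a locally convex space, every weakly admissible problem with a weakly compact test set has a solution.

They derive (B) from (A) by constructing dual spaces inside $X$ with the Dixmier–Ng theorem. Duality is thus the basis of both statements. Our question is whether it is necessary.

For (A) it is. Theorem 3.3 shows that (A) characterizes dual spaces, and Theorem 3.2 gives the corresponding characterizations of weak compactness and compactness for arbitrary convex subsets of locally convex spaces.

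The closest earlier criteria need further hypotheses.

- The theorem of James (1964) is a theorem about complete spaces. So are its minimax and nonlinear versions by Simons (1972), Orihuela and Ruiz Galán (2012), and Pérez-Aros and Thibault (2019). James (1971) showed that his theorem fails without completeness.
- Petunin and Plichko (1974) recognize preduals by norm attainment, for separable Banach spaces.
- Klee (1955) characterized compact convex sets by the fixed point property in metrizable locally convex spaces. Dobrowolski and Marciszewski (1997) showed that this fails without metrizability.

Our criteria use no completeness, separability or metrizability.

Statement (B) is false, even in an inner product space (Example 4.1). It becomes true if the test set lies in a weakly compact convex subset of $K$. That is the coercivity hypothesis of Fan (1984), and compact convex sets are also required in the coercing families of Ben-El-Mechaiekh, Chebbi and Florenzano (2005). We show that less is needed: only the *countable* subsets of the compact test set must have compact closed convex hulls (Theorems 4.2 and 4.3). As a result, (B) holds in some spaces where the Dixmier–Ng construction is unavailable. Theorem 4.4 shows that the resulting condition on the space is necessary in a large class of spaces.

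Section 2 collects the tools. Bounded test sets are treated in Section 3 and compact ones in Section 4.

## 2. Preliminaries

A map $h$ from a convex set into $Z$ is *$C$-convex* if

$$th(x)+(1-t)h(x')-h(tx+(1-t)x')\in C\qquad(0\le t\le1).$$

It is *$C$-l.s.c.* if, for every $x$ and $c\in\operatorname{int}C$, we have $h(x')-h(x)+c\in\operatorname{int}C$ for all $x'$ near $x$. It is *$C$-concave*, or *$C$-u.s.c.*, if $-h$ has the corresponding property. Each $u^*\in C_+^*$ is positive on $\operatorname{int}C$, so composition with $u^*$ turns these notions into the usual scalar ones.

**Definition 2.1.** Let $\tau$ be a vector topology on $X$, equal to or coarser than the given one. Problem (V) is *$\tau$-admissible* if:

(i) $T$ has nonempty, convex, weakly compact values;

(ii) for some $u^*\in C_+^*$, every $F(z)$ is $\tau$-closed in $X$;

(iii) $f(x,y,x)=0$ whenever $y\in T(x)$;

(iv) $f(x,y,\cdot)$ is $C$-convex and $C$-l.s.c. whenever $y\in T(x)$;

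(v) $f(x,\cdot,z)$ is $C$-concave and $C$-u.s.c. for all $x,z\in K$.

**Definition 2.2.** A *bifunction* on $K$ is a function $g:K\times K\to\mathbb R$ that vanishes on the diagonal and is convex and l.s.c. in its second variable. It is *skew* if $g(x,z)=-g(z,x)$. An *equilibrium* of $g$ is a solution of (EP).

Every bifunction defines a problem (V). Choose $e\in\operatorname{int}C$, and put $Y=D=T(x)=\{0\}$ and $f(x,0,z)=g(x,z)e$. Then (i) and (iii)–(v) hold, $F(z)=\{x\in K:g(x,z)\ge0\}$ for every $u^*$, and the solutions are the equilibria of $g$. Our counterexamples therefore work for every $C$ and every $u^*$.

For $L\subset X$, a multifunction $G:L\to2^X$ is a *KKM mapping* if $\operatorname{co}A\subset\bigcup_{z\in A}G(z)$ for every finite $A\subset L$.

**Theorem 2.3** (Fan, 1961). *If a KKM mapping has closed values and one of them is compact, then all its values have a common point.*

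**Theorem 2.4** (Sion, 1958). *Let $A$ and $B$ be nonempty convex sets in topological vector spaces, with $B$ compact. If $p:A\times B\to\mathbb R$ is convex and l.s.c. on $A$, and concave and u.s.c. on $B$, then $\inf_A\max_Bp=\max_B\inf_Ap$.*

We use two more classical results. By Klee (1955), every noncompact convex subset of a normed space has a continuous self-map without fixed points. By Krein's theorem (see Köthe, 1969), the closed convex hull of a weakly compact subset of a complete locally convex space is weakly compact.

The next proposition is contained in the proof of (A) by Kien, Wong and Yao.

**Proposition 2.5.** *Assume (i) and (iii)–(v). Then $F$ is a KKM mapping, and every point of $\bigcap_{z\in K}F(z)$ solves (V). If $f(x,y,z)<0$ for all $y\in T(x)$, then $x\notin F(z)$.*

*Proof.* The function $\langle u^*,f(x,\cdot,z)\rangle$ is concave and u.s.c., hence weakly u.s.c. It therefore attains a maximum $m(x,z)$ on $T(x)$, which gives the last assertion.

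The function $m(x,\cdot)$ is convex and $m(x,x)=0$. So it cannot be negative at every point of a finite set whose convex hull contains $x$. Thus $F$ is a KKM mapping.

If $m(\hat x,\cdot)\ge0$, Theorem 2.4 gives $\hat y\in T(\hat x)$ with $\langle u^*,f(\hat x,\hat y,z)\rangle\ge0$ for all $z$. This excludes $f(\hat x,\hat y,z)<0$. $\square$

## 3. Existence of solutions in case of bounded test sets

We first turn any failure of the finite intersection principle into a skew bifunction without equilibria. The construction draws on two old ideas: testing compactness by decreasing chains of convex sets (Šmulian, 1939), and the game of Wald (1945) in which the player naming the larger number wins. Here a point names the ordinals at which it begins to violate a well-ordered list of constraints.

**Lemma 3.1.** *Let $K$ be a convex set in a topological vector space, let $\mathcal H$ be a family of convex l.s.c. real functions on $K$, and let $h_0\in\mathcal H$. Assume that:*

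*(a) the function $\sup_{h\in\mathcal H}h$ is finite on $K$ and bounded above on $\{h_0\le0\}$;*

*(b) the system $h(x)\le0$, $h\in\mathcal H$, has no solution in $K$, but each finite subsystem has one.*

*Then there is a skew bifunction $g$ on $K$ such that, for every $x\in K$, some $z\in K$ satisfies $h_0(z)<1$ and $g(x,z)<0$.*

*Proof.* Let $\kappa$ be the least cardinality of an inconsistent subsystem. It is infinite, so we may enumerate such a subsystem as $(h_\alpha)_{\alpha<\kappa}$, starting with the given $h_0$. Put

$$\varphi_\alpha(x)=\sup\big(\{0\}\cup\{h_\beta(x):\beta<\alpha\}\big)\quad(\alpha\le\kappa),\qquad\varphi=\varphi_\kappa .$$

These functions are finite, convex and l.s.c., and $\varphi>0$ on $K$. By minimality of $\kappa$, the set $K_\alpha=\{\varphi_\alpha=0\}$ is nonempty for every $\alpha<\kappa$.

Suppose that a real family $(r_\alpha)_{\alpha\le\kappa}$ starts at $0$, is nondecreasing, and is continuous at limit ordinals. Transfinite induction gives

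$$\sum_{\alpha<\beta}(r_{\alpha+1}-r_\alpha)=r_\beta\qquad(\beta\le\kappa).\tag{1}$$

This applies to $r_\alpha=\varphi_\alpha(x)$ and to $r_\alpha=\varphi_\alpha(x)\varphi_\alpha(z)$.

Define

$$P(x,z)=\sum_{\alpha<\kappa}\big(\varphi_{\alpha+1}(x)-\varphi_\alpha(x)\big)\big(\varphi_{\alpha+1}(z)+\varphi_\alpha(z)\big).$$

All terms are nonnegative. Hence $P(x,\cdot)$ is a supremum of finite sums of convex l.s.c. functions, and so is convex and l.s.c. By (1),

$$P(x,z)+P(z,x)=2\sum_{\alpha<\kappa}\big(\varphi_{\alpha+1}(x)\varphi_{\alpha+1}(z)-\varphi_\alpha(x)\varphi_\alpha(z)\big)=2\varphi(x)\varphi(z).$$

In particular $P$ is finite. Writing $t^+=\max(t,0)$, set

$$w(x,z)=P(x,z)-\varphi(x)^2+\big[(\varphi(z)-\varphi(x))^+\big]^2 .$$

This function is convex and l.s.c. in $z$, and

$$w(x,z)+w(z,x)=2\varphi(x)\varphi(z)-\varphi(x)^2-\varphi(z)^2+(\varphi(z)-\varphi(x))^2=0 .$$

Thus $w$ is a skew bifunction.

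Let $c=\sup_{\alpha<\kappa}\inf_{K_\alpha}\varphi$, which is finite by (a). Choose $\gamma$ with $1\le\gamma<\kappa$ such that $\varphi>c/2$ on $K_\gamma$. If $c=0$, any such ordinal will do. Then

$$\psi=\varphi_\gamma+(\varphi-c/2)^+$$

is convex, l.s.c. and strictly positive on $K$, and $h_0\le\psi$. Put $\delta=\inf_K\psi$.

If $\delta=0$, the bifunction $g(x,z)=\psi(z)-\psi(x)$ has the required property.

If $\delta>0$, take the skew bifunction

$$g(x,z)=w(x,z)+\frac{c^2}{\delta}\big(\varphi_\gamma(z)-\varphi_\gamma(x)\big).$$

Fix $x\in K$ and let $s=\varphi(x)>0$. For $\gamma\le\beta<\kappa$ and $\varepsilon>0$, choose $z\in K_\beta$ with $\varphi(z)\le c+\varepsilon$. The terms of $P(x,z)$ with $\alpha<\beta$ vanish, so (1) gives

$$P(x,z)\le2(c+\varepsilon)\big(s-\varphi_\beta(x)\big).$$

Since $\kappa$ is a limit ordinal, $\sup_{\beta<\kappa}\varphi_\beta(x)=s$. Consequently

$$\inf_{z\in K_\gamma}g(x,z)\le\big[(c-s)^+\big]^2-s^2-\frac{c^2}{\delta}\varphi_\gamma(x).\tag{2}$$

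If $s>c/2$, the right side is negative because $(c-s)^+<s$. If $s\le c/2$, then $\varphi_\gamma(x)=\psi(x)\ge\delta$, and the right side is at most $-2cs<0$. As $h_0\le0$ on $K_\gamma$, the lemma follows. $\square$

**Theorem 3.2.** *Let $K$ be a nonempty convex subset of a locally convex space $X$.*

*(a) $K$ is weakly compact if and only if every skew bifunction on $K$ has an equilibrium.*

*(b) $K$ is compact if and only if every bifunction on $K$ that is u.s.c. in its first variable has an equilibrium.*

*Proof.* In both cases the sets $\{x\in K:g(x,z)\ge0\}$ are closed in $K$. For skew $g$ they are also convex, hence weakly closed in $K$. The "only if" parts follow from Theorem 2.3.

(a) Suppose that $K$ is not weakly compact. If some $x^*\in X^*$ is unbounded below on $K$, then $g(x,z)=\langle x^*,z-x\rangle$ has no equilibrium.

Otherwise the canonical image of $K$ in $\mathbb R^{X^*}$ is relatively compact and not closed. Take a point $b$ in its closure but not in the image. Consider the functions

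$$x\mapsto\varepsilon(x^*)\big(|\langle x^*,x\rangle-b(x^*)|-1/n\big),\qquad x^*\in X^*,\ n\ge1,$$

where $\varepsilon(x^*)>0$ is chosen so that they are at most $1$ on $K$. They satisfy the hypotheses of Lemma 3.1, which gives a skew bifunction without equilibria.

(b) By (a), it remains to treat a weakly compact set $K$ that is not compact. The weak and original topologies agree on precompact sets, so $K$ is not precompact. Hence there is a continuous linear map $\pi$ into a normed space such that $\pi(K)$ is not compact. Klee's theorem gives a continuous self-map $\theta$ of $\pi(K)$ without fixed points. The continuous bifunction

$$g(x,z)=\|\pi z-\theta(\pi x)\|-\|\pi x-\theta(\pi x)\|$$

is negative whenever $\pi z=\theta(\pi x)$, so it has no equilibrium. $\square$

Part (b) is a converse of the minimax inequality of Fan (1972). Part (a) is a converse of the saddle point theorem: if a skew bifunction satisfies $g(x,\hat z)\le g(\hat x,z)$ for all $x,z$, then taking $x=\hat z$ shows that $\hat x$ is an equilibrium.

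We now return to (A). For a normed space $X$, a subspace $N\subset X^*$ is called *norming* if $\|x\|=\sup\{\langle x^*,x\rangle:x^*\in N,\ \|x^*\|\le1\}$ for all $x$. In that case $X$ is canonically isometric to a subspace of $N^*$.

**Theorem 3.3.** *Let $X$ be a normed space, let $N\subset X^*$ be a norming subspace, and put $\tau=\sigma(X,N)$. The following are equivalent:*

*(a) $X=N^*$;*

*(b) every $\tau$-admissible problem (V) with a bounded test set has a solution;*

*(c) assertion (b) holds for the problems with $K=X$ that are given by a skew bifunction.*

*Proof.* The implication (a)$\Rightarrow$(b) is statement (A), and (b)$\Rightarrow$(c) is trivial.

Suppose that (a) fails, and take $b\in N^*\setminus X$ of norm one. Let $\mathcal H$ consist of $h_0(x)=\|x\|-1$ and the functions

$$x\mapsto|\langle x^*,x-b\rangle|-1/n,\qquad x^*\in N,\ \|x^*\|\le1,\ n\ge1 .$$

All of them are convex, $\tau$-l.s.c. and at most $\|x\|+1$. By the bipolar theorem, the unit ball of $X$ is $\sigma(N^*,N)$-dense in that of $N^*$. So each finite subsystem is consistent. The whole system is inconsistent because $b\notin X$.

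Apply Lemma 3.1 in $(X,\tau)$ with $K=X$. The resulting skew bifunction is $\tau$-u.s.c. in its first variable, so it defines a $\tau$-admissible problem. The ball of radius $2$ is a test set, and there is no solution. Thus (c) fails. $\square$

The next example shows that neither minimization problems nor continuous bifunctions would suffice in Theorem 3.2.

**Example 3.4.** Let $K\subset\mathbb R^{\omega_1}$ consist of the points of $[0,1]^{\omega_1}$ with countable support. Then $K$ is convex and not weakly compact. Yet every l.s.c. real function attains its minimum on $K$, and every jointly continuous bifunction on $K$ has an equilibrium.

*Proof.* The weak topology is the product topology, and $K$ is a proper dense subset of the cube. Each sequence in $K$ lies in a compact subcube contained in $K$, which gives the assertion on minima.

A continuous real function on a $\Sigma$-product of compact metric spaces depends on countably many coordinates (Corson, 1959). Thus a continuous bifunction satisfies $g(x,z)=g(Qx,Qz)$, where $Q$ is the projection onto some countable set of coordinates. Any equilibrium of $g$ on the compact convex set $Q(K)$ is then an equilibrium on $K$. $\square$

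## 4. Existence of solutions in case of compact test sets

We begin with a counterexample to (B).

**Example 4.1.** Let $X$ be the space of finitely supported sequences with the inner product of $\ell^2$. Put

$$z_n=n^{-1/2}e_n,\qquad\lambda_n=\frac{n^{-3/2}}{\zeta(3/2)},\qquad b=\sum_n\lambda_nz_n\in\ell^2 .$$

Let $K=X$, $Y=D=\ell^2$, $Z=\mathbb R$, $C=\mathbb R_+$, and

$$T(x)=\{x-b\},\qquad f(x,y,z)=\langle y,z-x\rangle .$$

This problem is weakly admissible and has the compact test set $K_0=\{0,z_1,z_2,\dots\}$, but it has no solution. The same is true with the complete metrizable space $\ell^{1/2}$ in place of $X$.

*Proof.* The set $F(z)$ is the trace on $X$ of the closed ball of $\ell^2$ with diameter $[b,z]$, so it is weakly closed. The other conditions of Definition 2.1 are clear.

The vector $b$ is a multiple of $(n^{-2})$, so it belongs to neither space. For every $x\in X$,

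$$\sum_n\lambda_n\langle x-b,z_n-x\rangle=-\|x-b\|_2^2<0 .$$

Hence $\langle x-b,z_n-x\rangle<0$ for some $n$. $\square$

The proof of (B) in Kien, Wong and Yao (2008) uses the absolutely convex weakly compact sets containing $K_0$. In Example 4.1 there are none. The following theorem does not need such a set.

**Theorem 4.2.** *Let $L$ be a nonempty compact subset of a topological vector space $X$. Assume that $\overline{\operatorname{co}}\,A$ is compact for every countable $A\subset L$. If $G:L\to2^X$ is a KKM mapping with closed values, then $\bigcap_{z\in L}G(z)$ meets $\overline{\operatorname{co}}\,A$ for some countable $A\subset L$.*

*Proof.* Every sequence in $\operatorname{co}L$ lies in a compact set. Hence $B=\operatorname{co}L-\operatorname{co}L$ is bounded.

Suppose that the conclusion fails. For each nonempty countable $A\subset L$, compactness gives an integer $n(A)$ and a tuple $a(A)\in L^{n(A)}$ such that the closed set

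$$H(A)=\bigcap_{i\le n(A)}G(a_i(A))$$

misses $\overline{\operatorname{co}}\,A$. Choose a balanced neighborhood $V(A)$ of $0$ and a positive integer $k(A)$ such that

$$\big(\overline{\operatorname{co}}\,A+V(A)+V(A)\big)\cap H(A)=\emptyset,\qquad B\subset k(A)V(A).\tag{3}$$

For some pair $(n,k)$, the family

$$\mathcal D=\{A:n(A)=n,\ k(A)=k\}$$

is cofinal among the countable subsets of $L$. Indeed, otherwise each pair has a countable set contained in no member of its family. The union of these countably many sets would then belong to none of the families, which is impossible.

The family $\mathcal D$ is directed by inclusion, so the net $(a(A))_{A\in\mathcal D}$ has a cluster point $a^*$ in the compact space $L^n$. For $A\in\mathcal D$, choose a balanced neighborhood $W(A)$ of $0$ whose $nk$-fold sum lies in $V(A)$.

Since $a^*$ is a cluster point, we can successively select $A_1,\dots,A_k\in\mathcal D$ so that, with $a^j=a(A_j)$,

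$$A_j\text{ contains all entries of }a^*,a^1,\dots,a^{j-1},\tag{4}$$

$$a_i^j-a_i^*\in W(A_l)\qquad\text{for all }l<j\text{ and }i\le n.\tag{5}$$

Apply Theorem 2.3 to the finitely many sets $G(a_i^j)$, intersected with the convex hull of the points $a_i^j$. We obtain a convex combination

$$x=\sum_{j\le k}\sum_{i\le n}\lambda_{ji}a_i^j\in H(A_1)\cap\dots\cap H(A_k).$$

Choose $l$ with $t=\sum_i\lambda_{li}\le1/k$, and write $x=x'+v+v'$, where

$$x'=\sum_{j<l}\sum_i\lambda_{ji}a_i^j+\sum_{j\ge l}\sum_i\lambda_{ji}a_i^*,$$

$$v=\sum_i\lambda_{li}(a_i^l-a_i^*),\qquad v'=\sum_{j>l}\sum_i\lambda_{ji}(a_i^j-a_i^*).$$

By (4), $x'\in\operatorname{co}A_l$. By (3), $v\in tB\subset V(A_l)$. By (5), $v'\in V(A_l)$. Since $x\in H(A_l)$, this contradicts (3). $\square$

**Theorem 4.3.** *Let (V) be $\tau$-admissible, and let $K_1,K_2$ be $\tau$-compact subsets of $K$. Assume that:*

*(a) for each $x\in K\setminus K_2$ there is $z\in K_1$ with $f(x,y,z)<0$ for all $y\in T(x)$;*

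*(b) the $\tau$-closed convex hull of each countable subset of $K_1$ is $\tau$-compact.*

*Then (V) has a solution with $\hat x\in K_2$.*

*Proof.* Let $E\subset K$ be finite and nonempty. The convex hull of the union of two compact convex sets is compact, so $K_1\cup E$ also satisfies (b). By Proposition 2.5 and Theorem 4.2, the set

$$S_E=\bigcap_{z\in K_1\cup E}F(z)$$

is nonempty. It is $\tau$-closed, and it lies in $K_2$ by (a). The sets $S_E$ have the finite intersection property, so they have a common point. That point solves (V) by Proposition 2.5. $\square$

Condition (b) is automatic when $K_1$ is finite-dimensional, as assumed in Theorem 3.4 of Kien, Wong and Yao (2008). Example 4.1 shows that (b) cannot be omitted.

We now compare (B) with two properties of the space. Separability and metrizability of a weakly compact set refer to its weak topology.

**Theorem 4.4.** *For a locally convex space $X$, consider the following assertions:*

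*(a) the closed convex hull of every separable weakly compact set is weakly compact;*

*(b) every weakly admissible problem (V) in $X$ with a weakly compact test set has a solution;*

*(c) for every weakly compact $L\subset X$ and every continuous linear map $\pi:X\to\mathbb R^{\mathbb N}$, the set $\pi(\overline{\operatorname{co}}\,L)$ is compact.*

*Then (a)$\Rightarrow$(b)$\Rightarrow$(c). All three are equivalent if the separable weakly compact subsets of $X$ are metrizable, or if $X$ is weakly Lindelöf. If $X$ is metrizable, each of them is equivalent to completeness.*

*Proof.* (a)$\Rightarrow$(b). The weak closure of a countable subset of the test set $K_0$ is separable and weakly compact. So Theorem 4.3 applies to the weak topology, with $K_1=K_2=K_0$.

(b)$\Rightarrow$(c). Put $K=\overline{\operatorname{co}}\,L$, and suppose that $\pi(K)$ is not compact. After rescaling, the $n$th coordinate of $\pi$ has modulus at most $2^{-n}$ on $K$. Then $\pi:K\to\ell^2$ is weak-to-norm continuous, and its image is relatively compact but not closed. Take $b\in\overline{\pi(K)}\setminus\pi(K)$ and set

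$$g(x,z)=\langle\pi x-b,\pi z-\pi x\rangle .$$

This bifunction is weakly continuous, and it is affine in $z$. Therefore, for every $x\in K$,

$$\min_{z\in L}g(x,z)=\inf_{z\in K}g(x,z)\le-\|\pi x-b\|^2<0 .$$

We obtain a weakly admissible problem with test set $L$ and no solution.

Now assume (c). Let $L$ be weakly compact and put $K=\overline{\operatorname{co}}\,L$.

Suppose first that $L$ is metrizable. The space of continuous functions on $L$ is separable, so some sequence $(x_n^*)$ is dense in $X^*$ for uniform convergence on $L$. The same is then true for uniform convergence on $K$. Hence $\pi=(x_n^*)$ is a homeomorphism of $K$, with its weak topology, onto $\pi(K)$. By (c), $K$ is weakly compact.

Suppose next that $X$ is weakly Lindelöf and that $K$ is not weakly compact. Choose $b\in\mathbb R^{X^*}$ as in the proof of Theorem 3.2. The weakly open sets $\{x:\langle x^*,x\rangle\ne b(x^*)\}$ cover $K$, so countably many of them do, given by functionals $x_n^*$. For $\pi=(x_n^*)$, the point $(b(x_n^*))_n$ lies in $\overline{\pi(K)}\setminus\pi(K)$, contrary to (c).

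Finally, let $X$ be metrizable. If it is complete, Krein's theorem gives (a). If it is not, choose $b_n\in X$, with $b_0=0$, converging to a point of the completion outside $X$. We may take the convergence so fast that

$$z_n=2^n(b_n-b_{n-1})\to0 .$$

The set $L=\{0,z_1,z_2,\dots\}$ is weakly compact and metrizable. The points $b_n=\sum_{j\le n}2^{-j}z_j$ lie in $\operatorname{co}L$ and have no weak cluster point in $X$. By the case of metrizable $L$ treated above, (c) fails. $\square$

The next example shows that (B) can hold although a weakly compact set lies in no weakly compact convex set.

**Example 4.5.** Let $N=L^\infty[0,1]$, and let $X\subset N^*$ be the space of singular functionals. Thus $x\in X$ means that, for each $\varepsilon>0$, some set $E$ of measure less than $\varepsilon$ *carries* $x$, in the sense that $x(h)=x(h1_E)$ for all $h\in N$. Give $X$ the topology $\sigma(X,N)$.

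Then (B) holds in $X$. However, the nonzero multiplicative functionals on $N$ form a compact set $L\subset X$ that lies in no compact convex subset of $X$.

*Proof.* Given a sequence $(x_n)$ in $X$, choose a carrier of $x_n$ of measure less than $\varepsilon2^{-n}$. The union of these sets carries every element of the weak\* closed span of the sequence. As $\varepsilon$ is arbitrary, this span is contained in $X$. By the Banach–Alaoglu theorem, every bounded countable subset of $X$ has a compact closed convex hull. So Theorem 4.4(a) holds.

The set $L$ is weak\* compact. Each of its elements is carried by one member of any finite partition of $[0,1]$ into intervals, so $L\subset X$. Moreover,

$$\int_0^1h\le\operatorname{ess\,sup}h=\max_{x\in L}x(h)\qquad(h\in N).$$

By separation, the Lebesgue integral belongs to the weak\* closed convex hull of $L$ in $N^*$. It does not belong to $X$. $\square$

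Here $X\ne N^*$, so Theorem 3.3 gives an unsolvable problem in $X$ with a bounded test set. All countable subsets of that test set have compact closed convex hulls. Hence the compactness of $L$ in Theorem 4.2 cannot be omitted either.

Sequential completeness of the space is not enough for (B).

**Example 4.6.** Let $X$ be the space of purely atomic measures on $\beta\mathbb N$, with the weak\* topology of $(\ell^\infty)^*$. Then $X$ is sequentially complete, but (B) fails in $X$.

*Proof.* Weak\* Cauchy sequences in $(\ell^\infty)^*$ converge weakly (Grothendieck, 1953), and $X$ is a norm closed subspace. This gives sequential completeness.

Let $L$ be the set of Dirac measures. Choose a continuous surjection $h:\beta\mathbb N\to[0,1]$ and put $\pi(\mu)=(\int h^n\,d\mu)_n$. Then $\pi(\overline{\operatorname{co}}\,L)$ consists of the moment sequences of the purely atomic probability measures on $[0,1]$. The moment sequence of Lebesgue measure lies in the closure of this set but not in the set. Thus Theorem 4.4(c) fails, and so does (B). $\square$

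Two questions are left open. Outside the classes named in Theorem 4.4, we have not determined exactly where (b) lies between (a) and (c). We also do not know whether Theorem 3.3 remains true in general for problems that are affine in $z$.

## References

[1] Ben-El-Mechaiekh, H., Chebbi, S. and Florenzano, M. (2005), A generalized KKMF principle, *Journal of Mathematical Analysis and Applications* 309, 583–590.

[2] Corson, H.H. (1959), Normality in subsets of product spaces, *American Journal of Mathematics* 81, 785–796.

[3] Dobrowolski, T. and Marciszewski, W. (1997), Rays and the fixed point property in noncompact spaces, *Tsukuba Journal of Mathematics* 21, 97–112.

[4] Fan, K. (1961), A generalization of Tychonoff's fixed point theorem, *Mathematische Annalen* 142, 305–310.

[5] Fan, K. (1972), A minimax inequality and applications, in *Inequalities III*, Academic Press, 103–113.

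[6] Fan, K. (1984), Some properties of convex sets related to fixed point theorems, *Mathematische Annalen* 266, 519–537.

[7] Grothendieck, A. (1953), Sur les applications linéaires faiblement compactes d'espaces du type $C(K)$, *Canadian Journal of Mathematics* 5, 129–173.

[8] James, R.C. (1964), Weakly compact sets, *Transactions of the American Mathematical Society* 113, 129–140.

[9] James, R.C. (1971), A counterexample for a sup theorem in normed spaces, *Israel Journal of Mathematics* 9, 511–512.

[10] Kien, B.T., Wong, N.C. and Yao, J.C. (2008), Generalized vector variational inequalities with star-pseudomonotone and discontinuous operators, *Nonlinear Analysis* 68, 2859–2871. Statements and theorem numbers are quoted from the authors' manuscript.

[11] Klee, V.L. (1955), Some topological properties of convex sets, *Transactions of the American Mathematical Society* 78, 30–45.

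[12] Köthe, G. (1969), *Topological Vector Spaces I*, Springer.

[13] Orihuela, J. and Ruiz Galán, M. (2012), A coercive James's weak compactness theorem and nonlinear variational problems, *Nonlinear Analysis* 75, 598–611.

[14] Pérez-Aros, P. and Thibault, L. (2019), Weak compactness of sublevel sets in complete locally convex spaces, *Journal of Convex Analysis* 26, 739–751.

[15] Petunin, Yu.I. and Plichko, A.N. (1974), Some properties of the set of functionals that attain a supremum on the unit sphere, *Ukrainian Mathematical Journal* 26, 85–88.

[16] Simons, S. (1972), Maximinimax, minimax, and antiminimax theorems and a result of R. C. James, *Pacific Journal of Mathematics* 40, 709–718.

[17] Sion, M. (1958), On general minimax theorems, *Pacific Journal of Mathematics* 8, 171–176.

[18] Šmulian, V. (1939), On the principle of inclusion in the space of the type (B), *Matematicheskii Sbornik* 5(47), 317–328.

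[19] Wald, A. (1945), Generalization of a theorem by v. Neumann concerning zero sum two person games, *Annals of Mathematics* 46, 281–286.
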